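# Optimal Release Times in Fluid Media: A Logarithmic Law for the Inverse Gaussian Channel at High Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive inverse Gaussian noise channel, a message is carried by the release time of a molecule, and the noise is its $\mathrm{IG}(\mu,\lambda)$ travel time. Under a mean constraint, an exponential input is optimal in the limit of infinite drift velocity. We ask what the optimal input is at a finite velocity. We show that, at every sufficiently high velocity, it is discrete beyond some time, and that its $n$th mass point there is asymptotic to $(\lambda/2\pi)\log n$. The optimal output approaches an exponential density doubly exponentially fast, but equals it on no half-line. Under an explicit lower bound on the velocity, we show that the exponent of this approach is infinite or an odd multiple of $\pi/\lambda$, and that capacity requires at least exponentially many release times in $[0,t]$. To identify the multiple at high velocity, we use recent results on the amplitude-constrained Gaussian channel.

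## I. Introduction

A molecule released into a flowing fluid reaches a downstream receiver after a random delay. Srinivas, Adve and Eckford [1] showed that signalling by release time then gives an additive inverse Gaussian noise (AIGN) channel. They bounded its mean-constrained capacity using an exponential output, and concluded that the optimal input becomes exponential as the velocity tends to infinity. At low velocity they tried to deconvolve the exponential density by the noise, and obtained no valid input.

That deconvolution must fail near time zero, because molecules take time to arrive. At high velocity and late times there is no such obstruction, since an exponential input tail gives an exponential output tail. This raises a question: *after an initial transient, do the optimal input and output become exponential?* The analogy with exponential noise suggests that they do, as the optimal input there is an atom at zero followed by an exponential density [2].

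Earlier work is of two kinds. The first concerns the value of the AIGN capacity, including its asymptotics for large drift or delay [3], [4]. The second concerns the support of optimal inputs. Smith's proof of discreteness [5] and its extensions [6] rely on analyticity. The IG density vanishes to infinite order at the origin, so that method cannot exclude a continuous input on a half-line.

For the Gaussian channel with peak amplitude $A$, Abbott and Machta [7] predicted order $A^{4/3}$ mass points. Firdaus, Barletta and Dytso [8] proved the lower bound, and Fan, Zou, Gao and Wang [9] and Li [10] found the exact constant. These papers are the closest to ours. The restriction to a discrete set of slopes through a localized Fourier identity appears in [9], the half-period phase shift behind it in [10], and the Fejér-kernel bound on masses in [8]. The proofs in [9], [10] use analyticity and total positivity, and the IG density has neither. We know of no earlier description of the late-time support of the optimal AIGN input.

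Our contributions are the following.

- Under an explicit condition on the velocity, the relative distance of the optimal output from an exponential density after time $t$ is $\exp(-e^{(\pi q/\lambda+o(1))t})$, where $q$ is odd or infinite. If $q$ is finite, the input is eventually discrete (Theorem 1).
- At every sufficiently high velocity, $q=1$. The late mass points then satisfy $x_n\sim(\lambda/2\pi)\log n$, with a constant that depends on neither the velocity nor the mean constraint (Theorem 2).

Section II gives the model, Sections III and IV prove the theorems, and Section V discusses what remains open. The analytic estimates are in the appendices.

**Notation:** $h$ is differential entropy in nats, and $g$ is the standard Gaussian density. Positive constants $c,C$ may change between occurrences, and $\asymp$ means equality up to such constants.

## II. System and Channel Model

Let $d$ be the distance to the receiver, $v>0$ the drift velocity and $\sigma^2$ the variance coefficient. The channel is $Y=X+N$, where $N\sim\mathrm{IG}(\mu,\lambda)$, $\mu=d/v$ and $\lambda=d^2/\sigma^2$. For $m>0$ its capacity is
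$$\mathsf C(m)=\max\{h(Y)-h(N):X\ge0,\ E[X]\le m\}.\tag{1}$$

**Property 1 (Optimality conditions).** There is a unique optimal input distribution $P$. Let $f$ be its output density and $\theta$ a supporting slope of $\mathsf C$ at $m$. Put
$$f_0(y)=e^{\theta(m+\mu-y)-h(Y)},\qquad \ell=\log(f/f_0),\qquad p(x)=E[\ell(x+N)].\tag{2}$$
Then $0<\theta\le1/m$, and
$$p\ge0\text{ on }[0,\infty),\qquad p=0\quad P\text{-almost everywhere}.\tag{3}$$
The function $p$ is smooth on $(0,\infty)$, so $p=p'=0$ at every positive support point. ∎

The proof is in Appendix A. We measure the distance from the exponential density by
$$\varepsilon=f/f_0-1,\qquad \Lambda(t)=-\log\sup_{y\ge t}|\varepsilon(y)|\in(-\infty,\infty],$$
and we assume that
$$v\ge 3d/m,\qquad v^2>2\sigma^2/m.\tag{4}$$
The second inequality is the condition under which [1] evaluates the exponential input.

Fix $d,\sigma,m$ and a velocity $v_1$ satisfying (4). Unless $v$ is being held fixed, constants are uniform in $v\ge v_1$.

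The theorems are stated in the original units. Elsewhere we take $2\lambda$ as the unit of time. With $b=\lambda/\mu$, the noise density is then $k_b$, where
$$k_\gamma(t)=\frac{e^{-(2\gamma t-1)^2/(4t)}}{\sqrt{4\pi t^3}},\qquad \int_0^\infty e^{-zt}k_\gamma(t)\,dt=e^{\gamma-\sqrt{\gamma^2+z}}.\tag{5}$$
The Lévy density of $k_\gamma$ is $(4\pi t^3)^{-1/2}e^{-\gamma^2t}$. The noise has mean $\mu=1/(2b)$ and standard deviation $s=1/(2b^{3/2})$.

By (4), $\beta=\sqrt{b^2-\theta}$ satisfies $\beta\asymp b$ and $b-\beta\le2\mu/m<\log2$. Set $\nu(dx)=e^{b-\beta}P(dx)/f_0(x)$ and $u=\nu-dx$. Then, on the whole line,
$$F:=f/f_0=k_\beta*\nu,\qquad \varepsilon=k_\beta*u.\tag{6}$$

## III. The Optimal Input at Late Times

### A. Two Properties of the Optimal Output

Call a sequence $(v_n,t_n)$ *late* if $v_n$ is constant or tends to infinity, and $(t_n-\mu)/s\to\infty$.

**Property 2 (Flattening).** Every interval of length $s$ has $\nu$-mass at most $Cs$, and $F\le C$. Along every late sequence, $\Lambda(t_n)\to\infty$. ∎

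The proof is in Appendix B. To describe the ripple that remains, define for $L>0$
$$\rho_1=\beta+L,\quad \rho_2=\sqrt{L^2+2\beta L},\quad \Omega=2\rho_1\rho_2,\quad \Delta=\frac{\rho_2}{2(\rho_1^2+\rho_2^2)},\quad D=\frac{\rho_1}{2(\rho_1^2+\rho_2^2)}.\tag{7}$$
At frequency $\Omega$, the filter $k_\beta$ has gain $e^{-L}$ and group delay $D$, and $\Delta=dL/d\Omega$.

**Property 3 (Shape of the ripple).** Let $(v_n,t_n)$ be late and let $L=L_n\to\infty$. Suppose that, for fixed $a,C>0$,
$$|\varepsilon(t_n+\Delta\tau)|\le Ce^{-L}\max(1,e^{-a\tau})\quad\text{for all }\tau\in\mathbb R.\tag{8}$$
Then the following hold along a subsequence.

(a) For some continuous $U$, $\ e^L\varepsilon(t_n+\Delta\tau)-2\operatorname{Re}(U(\tau)e^{i\Omega\Delta\tau})\to0$ locally uniformly.

(b) Either $U=0$, or there are odd positive integers $j_0\le j_1$ such that
$$|U(\tau)|^2=\sum_{j=j_0}^{j_1}c_je^{-\pi j\tau},\qquad c_{j_0},c_{j_1}>0.\tag{9}$$

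(c) $\nu(\{t_n-D\})=O(1/\Omega)$.

(d) If $v_n$ is constant and $U\ne0$, then for each $R$ the interval $[t_n,t_n+R\Delta]$ contains $O(L)$ support points of $P$. ∎

The proof is in Appendices C and D. The odd integers have a simple explanation. A regular train of release times produces a ripple in $p$ with its *maxima* near those times, whereas (3) requires *minima*. Decay of the ripple shifts its phase, and that shift must be an odd multiple of $\pi$.

### B. Main Result

**Theorem 1.** Under (4), there is $q\in\{1,3,5,\dots\}\cup\{\infty\}$ such that
$$\lim_{t\to\infty}\frac{\log\Lambda(t)}{t}=\frac{\pi q}{\lambda}.\tag{10}$$
For every $\gamma<2\pi q/\lambda$ and all large $t$, the support of $P$ has at least $e^{\gamma t}$ points in $[0,t]$. If $q<\infty$, then beyond some time the support is a sequence $x_1<x_2<\cdots$ with
$$x_n\sim\frac{\lambda}{2\pi q}\log n.\tag{11}$$

*Proof:* Let $\Theta(L)=\int_0^{\max(L,0)}\Delta(L')\,dL'$ and $V(t)=\Theta(\Lambda(t))$. By (7), $|d\log\Delta/d\log L|\le2$. Hence, uniformly in $v$,
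$$\Theta(L)-\Theta(L')\ge c\Delta(L)(L-L')\quad(0\le L'\le L),\qquad \frac{\Theta(L+r)-\Theta(L)}{\Delta(L)}\to r\quad(L\to\infty).\tag{12}$$
For fixed $v$ we have $\Delta\sim1/(4L)$ and $\Theta(L)\sim\frac14\log L$. Thus (10) says that $V(t)/t\to\pi q/2$.

*Records.* Call $t$ an $a$-record if $\Lambda(t)<\infty$ and $V(y)\ge V(t)-a(t-y)$ for all $y\le t$. Take a late sequence of $a$-records and put $L=\Lambda(t_n)$. By the first part of (12) and the boundedness of $\varepsilon$, (8) holds with $a/c$ in place of $a$. By the second part, every limit $U$ satisfies $2|U(\tau)|\le e^{-a\tau}$ for $\tau\le0$. So $j_1\le2a/\pi$ in (9).

Every such limit is nonzero. Indeed, choose $\hat t_n\ge t_n$ with $|\varepsilon(\hat t_n)|=e^{-L}$. These are also $a$-records, and their limits are nonzero by (a). If $(\hat t_n-t_n)/\Delta$ were unbounded, one of those limits would be bounded on $\mathbb R$, which (9) forbids. So the ratio is bounded, and (a) gives $U\ne0$ at $t_n$ as well.

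*The exponent.* Now fix $v$ and let $a_0=\liminf V(t)/t$. If $a_0=\infty$, take $q=\infty$. Otherwise let $q\ge-1$ be the largest odd integer not exceeding $2a_0/\pi$, and choose $a$ with $a_0<a<\pi(q+2)/2$. There are arbitrarily late $a$-records, and their limits have $1\le j_0\le j_1\le q$.

Fix $a'\in(\pi q/2,a]$. By (9), $|U(\tau)|\ge ce^{-\pi q\tau/2}$ for large $\tau$. By (a) and (12), for a large fixed $R$ and large $n$,
$$V(t_n+R\Delta)-V(t_n)<a'(R-1)\Delta.$$
Let $t'$ minimize $V(y)-a'y$ on $[t_n,t_n+R\Delta]$. Since $V$ is nondecreasing, $t'>t_n+\Delta$. Moreover $t'$ is an $a$-record, and $V(t')-V(t_n)\le a'(t'-t_n)$.

Every late sequence of records has a subsequence to which this applies. Hence a single $R$ provides such a successor for all sufficiently late records. Iteration gives records $t^{(1)}<t^{(2)}<\cdots$, with steps between $\Delta$ and $R\Delta$. They tend to infinity because $\Lambda$ is finite. Therefore $\limsup V(t)/t\le a'$. Letting $a'\downarrow\pi q/2\le a_0$ proves (10).

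*Upper count.* Let $q<\infty$. By (d) and the same subsequence argument, $[t^{(k)},t^{(k+1)}]$ contains at most $C\Lambda(t^{(k)})$ support points for large $k$. Its length is at least $c/\Lambda(t^{(k)})$. So, for some $t_0$, the number of support points in $[t_0,t]$ is at most
$$Ct\Lambda(t)^2=e^{(4\pi q+o(1))t}.$$

*Lower count.* Let $0<\alpha<2\pi q$. By (10), $|\varepsilon(y)|\le C\exp(-e^{\alpha y})$ on $\mathbb R$. By convexity, (8) holds at every large $t$ with $L=e^{\alpha t}$. Since $\Omega\asymp L^2$, part (c) gives $\nu(\{x\})\le Ce^{-2\alpha x}$ for large $x$.

On the other hand, $F\to1$ and the mass bound in Property 2 give $\nu([t-R,t])\ge c$ for some fixed $R$. That interval therefore contains at least $ce^{2\alpha t}$ support points. Returning to the original units, the two counts give the remaining claims. ∎

## IV. High Drift Velocities

At high velocity the IG density is nearly Gaussian on the scale $s$. We use this to find the initial slope of $V$, and Property 3 to show that a steeper slope cannot take over later.

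Let $P_A$ achieve the capacity of the unit-variance Gaussian channel with inputs in $[0,2A]$, and let $Y_A$ be its output. Put $\nu_A=e^{h(Y_A)}P_A$, $F_A=g*\nu_A$ and $p_A=g*\log F_A$.

**Property 4 (The Gaussian channel, from [5], [8], [9]).** With absolute constants:

(a) $p_A\ge0$ on $[0,2A]$, with equality on the support [5].

(b) Unit intervals have $\nu_A$-mass at most $C$, and $|\log F_A(z)|\le C(1+z^2)$ on $\mathbb R$. For $0\le z\le A$, $|F_A(z)-1|\le Ce^{-cz^{2/3}}$ [9, Lemma 3.1].

(c) For each fixed $\delta\in(0,1)$, there are mass points $z_A\sim\delta A$ with [9, Theorem 1.2 and Lemma 3.1]
$$\nu_A(\{z_A\})\sim2\pi(3\pi\delta A/2)^{-1/3}\qquad(A\to\infty).\tag{13}$$

(d) For all $z$ and all $\omega,r>0$ [8, Lemma 6, with $\kappa=1.1$],
$$\nu_A(\{z\})\le\frac{2\pi}{\omega}+Ce^{0.55\omega^2}\left(\|F_A-1\|_{L^2[z-r,z+r]}+e^{-cr^2}\right).\tag{14}$$

**Theorem 2.** For every $d,\sigma,m>0$ there is $v_0$ such that $q=1$ whenever $v\ge v_0$. For such $v$, the support of $P$ beyond some time is a sequence $x_1<x_2<\cdots$, and
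$$x_n\sim\frac{d^2}{2\pi\sigma^2}\log n,\qquad \sup_{y\ge t}\left|\frac{f(y)}{f_0(y)}-1\right|=\exp\left(-e^{(\pi/\lambda+o(1))t}\right).\tag{15}$$

*Proof:* Suppose that $q\ge3$, possibly infinite, along a sequence $v_n\to\infty$. Then $V(y)-\pi y\to\infty$ as $y\to\pm\infty$. Let $t_n$ minimize it, so that
$$V(y)\ge V(t_n)+\pi(y-t_n)\quad\text{for all }y.$$

If a subsequence were late, it would consist of $\pi$-records and have a limit $U\ne0$. By (12), $2|U(\tau)|\le e^{-\pi\tau}$ for all real $\tau$. This forces $j_0=j_1=2$ in (9), which is impossible. Hence $t_n\le\mu+Cs$, and
$$V(\mu+sz)\ge s(\pi z-C)\quad\text{for all }z.$$

*The Gaussian limit.* Divide both positions and masses in $\nu$ by $s$. By Property 2, a subsequence converges vaguely to a measure $\nu_\infty$ on $[0,\infty)$ with bounded mass on unit intervals. Also $F(\mu+sz)\to F_\infty(z)=g*\nu_\infty(z)$ locally uniformly. For fixed $L$, (7) gives $\Theta(L)/s\to(2L)^{3/2}/3$. Therefore, for large $z$,
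$$|F_\infty(z)-1|\le\exp\left(-\tfrac12(3\pi z-C)^{2/3}\right).\tag{16}$$
In particular $\nu_\infty\ne0$, and $|\log F_\infty(z)|\le C(1+z^2)$.

Let $p_\infty=g*\log F_\infty$. Since $\ell\le C$, Fatou's lemma gives $p_\infty\ge0$ on $[0,\infty)$. Given a small neighborhood of a support point of $\nu_\infty$, choose $y_n/s$ in it with $p(y_n)=0$ and $\nu([y_n-s,y_n])\ge cs$. By (17) in Appendix B, the variables $\ell(y_n+N)$ are uniformly integrable. So $p_\infty$ vanishes at any limit of $y_n/s$. By continuity, $p_\infty=0$ on the support of $\nu_\infty$.

*Comparison.* Let $J=[0,A/2]$. The two sets of optimality conditions give
$$0\ge\int_J(p_A-p_\infty)\,d(\nu_A-\nu_\infty)=\int\log\frac{F_A}{F_\infty}\ \ g*\big(1_J(\nu_A-\nu_\infty)\big)\,dz.$$
For $z\le A/4$, the last factor is $F_A-F_\infty$ up to a Gaussian tail. On $[A/4,A]$, the logarithm is $O(e^{-cA^{2/3}})$. For $z\ge A$, the last factor is itself a Gaussian tail. Since $F_A$ and $F_\infty$ are bounded above, there is $c_*>0$ with
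$$\|F_A-F_\infty\|_{L^2(-\infty,A/4]}\le Ce^{-c_*A^{2/3}}.$$

Choose $\delta<1/4$ with $\frac12(3\pi\delta)^{2/3}<c_*$. Put $\omega_0=(3\pi\delta A)^{1/3}$ and $r=\sqrt A$. By (16), the norm in (14) at $z=z_A$ is at most $e^{-(1/2-o(1))\omega_0^2}$. Taking $\omega=0.9\,\omega_0$ gives
$$\nu_A(\{z_A\})\le\left(\tfrac{10}{9}+o(1)\right)\frac{2\pi}{\omega_0}.$$
By (13), the true factor is $2^{1/3}>10/9$. This contradiction proves that $q=1$ for all large $v$, and Theorem 1 gives (15). ∎

## V. Discussion and Conclusions

*Moderate Velocities:* The threshold $v_0$ comes from a compactness argument and is not explicit. Below it, but under (4), we have not excluded $q\ge3$ or $q=\infty$. We conjecture that $q=1$ throughout (4).

*Early Release Times:* Discreteness is proved only beyond some time. We do not know whether the support before that time is finite.

*Low Velocities:* Some condition like (4) is necessary. Since $f(y)\ge cy^{-3/2}e^{-b^2y}$ for large $y$, the inequality $\theta>b^2$ gives $\ell\to\infty$, and then (3) makes the support bounded. This is the tail comparison of [6]; see [11] for an analogous transition. The bounds
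$$\log(em)\le\mathsf C(m)+h(N)\le\log(e(m+\mu)),$$
used at $m$ and at $e(m+\mu)$, give $\theta\ge1/(e(m+\mu))$. So the support is bounded whenever $e(m+\mu)v^2<2\sigma^2$, in the original units.

At high velocity, then, the exponential output of [1] is correct at late times up to a doubly exponentially small error, once its rate and normalization are adjusted. The input that produces it is discrete at those times. The exponent $2\pi/\lambda$ at which its points multiply depends only on distance and diffusion.

## Appendix A: Optimality Conditions

The feasible inputs form a weakly compact set. Along a convergent sequence, the output densities converge pointwise, are uniformly bounded and have bounded means. The inequality $-f\log f\le f\sqrt y+e^{-\sqrt y}$ controls their tails, so the entropies converge and an optimum exists. It is unique because $h$ is strictly concave and the transform (5) has no zeros.

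The function $\mathsf C$ is concave, nondecreasing and unbounded. Hence $\theta>0$ and $E[X]=m$. For $x\ge0$, let $f_\delta=(1-\delta)f+\delta k_b(\cdot-x)$. Then
$$(1-\delta)h(f)-\delta E[\log f_\delta(x+N)]\le h(f_\delta)\le h(f)+\delta\theta(x-m).$$
Letting $\delta\downarrow0$, Fatou's lemma gives $p(x)\ge0$. Since $\int p\,dP=0$, (3) follows.

Finiteness of $p(0)$ puts $0$ in the support. So $\ell$ is continuous on $(0,\infty)$ and grows at most linearly, and $p$ is smooth there.

For $r>1$, the Lévy density of $rN$ dominates that of $N$. Hence $h(X+N)\le h(X+rN)$, which gives $\mathsf C(m)\le\mathsf C(m/r)+\log r$. Letting $r\downarrow1$ gives $\theta\le1/m$. ∎

## Appendix B: Flattening of the Output

Here we prove Property 2. By (5), for $\gamma\in\{b,\beta\}$ the density $z\mapsto sk_\gamma(\mu+sz)$ and its first two derivatives are $O(e^{-c|z|})$. It converges to $g$ as $v\to\infty$.

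*Mass bounds.* We have
$$\ell(x+N)\ge\log\frac{\nu([x-s,x])}{s}+\log\min_{0\le r\le s}sk_\beta(N+r).\tag{17}$$
The last term has bounded second moment, by (5) and the bounded moments of $(N-\mu)/s$ and $\mu/N$. Taking expectations where $p(x)=0$ gives $\nu([x-s,x])\le Cs$ for $\nu$-almost every $x$, and hence for every $x$. Consequently
$$F+s|F'|\le C,\qquad F(\mu-sz)\le Ce^{-cz}\quad(z\ge0),\qquad E|\ell(x+N)|\le C\quad(x\ge0).\tag{18}$$
The last bound uses $p\ge0$.

The mode $M$ of $k_b$ satisfies $M\le\min(\mu,1/6)$ and $M=\mu-O(s)$. By (18), the integral of $|\ell|$ over any interval of length $s$ beyond $M$ is $O(s)$. On $(0,M]$ we have $(\log k_b)''\le-1/(4t^3)\le-1/(2s^2)$. Comparing $k_b(y-x)$ with $k_b(y-x_0)$ gives
$$\int_{y<x_0+M}k_b(y-x)|\ell(y)|\,dy\le Ce^{-(x-x_0)^2/(4s^2)}\qquad(x\ge x_0\ge0).\tag{19}$$

*A pointwise inequality.* The Lévy densities show that $k_\beta=k_b*\Pi$, where $\Pi$ is compound Poisson with $\Pi(\{0\})=e^{\beta-b}\ge1/2$. Put $G=k_b*\nu$ and $\tilde G=2F-G$. Then $\tilde G=G*(2\Pi-\delta_0)$, and $2\Pi-\delta_0$ is a probability measure with mean $O(s^2)$.

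Let $[z]=\max(-1,\min(z,1))$, and let $W$ be the even convex function with $W(0)=0$ and $W'(z)=[z]/2$. We claim that
$$G\ell\ge\varepsilon+W(G-1)-W(\tilde G-1).\tag{20}$$
With $z=G-1-2r$, the left side minus the right side is
$$\int_0^\varepsilon\left(\frac{z+r}{1+r}-[z]\right)dr.$$
For $r>0$, the fraction is at least $\min(z,1)$, and it is at least $-1$ because $G\ge0$. So the integrand is nonnegative. For $\varepsilon<r<0$, the inequalities $G,\tilde G\ge0$ give $|z|\le1$, and the integrand is $r(1-z)/(1+r)\le0$. This proves (20).

*Integration.* For $0\le x_0<x_1$, (3) gives $\int_{[x_0,x_1)}p\,du\le0$. By Fubini's theorem, this integral differs from $\int_{x_0+M}^{x_1+M}(G-1)\ell$ by at most $B(x_0)+B(x_1)$. Here $B(x_0)$ is the integral of $k_b(y-x)|\ell(y)|\,dy\,(\nu(dx)+dx)$ over
$$\{x\ge x_0,\ y<x_0+M\}\cup\{x<x_0,\ y\ge x_0+M\}.$$
Now (20) and Jensen's inequality for $W$ give
$$\int_{x_0+M}^{x_1+M}(\varepsilon-\ell)\le B(x_0)+B(x_1)+Cs^2.\tag{21}$$

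By (19) and the exponential tails, $B\le Cs$. Applying (19) at $x_0-Rs\ge0$ also gives
$$B(x_0)\le C\int_{|y-x_0-M|\le Rs}|\ell|+Cse^{-cR}.$$
Thus $\int_M^\infty(\varepsilon-\ell)\le Cs$. The integrand satisfies $\varepsilon-\ell\ge c\varepsilon^2$ and $|\ell|\le C(\varepsilon-\ell+\sqrt{\varepsilon-\ell})$. For fixed $v$, it follows that $B(x_1)\to0$ and, since $F$ is Lipschitz, that $\varepsilon\to0$.

Finally, take a late sequence with $v_n\to\infty$. The number of disjoint windows of length $2Rs$ in $[M,t_n]$ tends to infinity, so $\int|\ell|=o(s)$ on one of them. Center $x_0+M$ there and let $x_1\to\infty$ in (21). Since $R$ is arbitrary, $\int_{t_n}^\infty\varepsilon^2=o(s)$. With $s|F'|\le C$, this gives $\Lambda(t_n)\to\infty$. ∎

## Appendix C: Estimates for the Filters

Take the sequence in Property 3, and put $\Xi=\Omega\Delta$ and $a_1=100a$. Constants may now depend on those in (8). Write output times as $t_n+\Delta\tau$ and input times as $t_n-D+\Delta\tau$, and divide masses by $\Delta$. In these variables, $\nu$ has mass $O(1+s/\Delta)=O(L)$ on unit intervals.

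Define
$$\rho(\eta)=\sqrt{\beta^2+i\eta/\Delta},\qquad \Psi(\eta)=\rho(\eta)-\beta-iD\eta/\Delta.$$
Define $\Psi_b$ likewise with $b$ in place of $\beta$, keeping $\Delta$ and $D$. The maps $u\mapsto\varepsilon$ and $\ell\mapsto p$ have Fourier multipliers $e^{-\Psi(\xi)}$ and $e^{-\Psi_b(-\xi)}$. We call these *direct*, and their reciprocals *inverse*. Everywhere $|\Psi_b-\Psi|\le2\sqrt\theta$.

*The symbol.* With $\rho_*=\rho(\Xi)=\rho_1+i\rho_2$, we have $\Delta^2|\rho_*|^3\asymp L$ and
$$\Psi'(\eta)-1=\frac{\eta-\Xi}{2\Delta^2\rho(\eta)\rho_*(\rho(\eta)+\rho_*)}.\tag{22}$$
Writing $\Psi(\Xi)=L+i\vartheta$, we obtain for bounded $\zeta$
$$\Psi(\Xi+\zeta)=L+i\vartheta+\zeta+o(1),\qquad \Psi_b(\Xi+\zeta)=\Psi(\Xi+\zeta)+\beta-b+o(1).\tag{23}$$

On the real axis let $j=\operatorname{Re}\Psi$, an even function. Differentiation gives
$$\frac{xj'(x)}{j(x)}=\frac{\operatorname{Re}\rho\,(\operatorname{Re}\rho+\beta)}{|\rho|^2}\in[\tfrac12,2].$$
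Hence $L/2\le\Xi\le2L$, and $j(x)/L$ lies between $|x/\Xi|^{1/2}$ and $|x/\Xi|^2$.

For $|y|\le a_1$, the difference $\operatorname{Re}\Psi(x+iy)-j(x)$ is $O(\sqrt L)$ when $|x|\le\Xi/2$, and $O(1+\sqrt{j(x)/L})$ otherwise. There are two cases.

- If $L>\beta$, then $\Delta\asymp1/L$ and $D\le2\Delta$. The first bound follows from $|\rho(x+iy)-\rho(x)|\le\sqrt{|y|/\Delta}$. For $|x|\ge\Xi/2$ we have $|\rho|\ge cL$, so $|\Psi'|\le C$.
- If $L\le\beta$, then $\Delta\asymp s\sqrt L$ and $|\rho|\ge\beta/2$. By (22), $|\Psi'|\le C(1+|x|/L)$. This suffices when $j(x)\le\beta$, where $|x|\asymp\sqrt{Lj(x)}$. When $j(x)>\beta$, use $|\Psi'|\le C/(\Delta\beta)\le C\sqrt{\beta/L}$.

Put $\chi(x)=L(\sqrt{|x|/\Xi}-1)_+$, a 1-Lipschitz function. In the strip, for large $L$, we conclude that
$$\begin{aligned}\operatorname{Re}\Psi&\ge L-C-5(\Xi-|x|)_++\chi(x)/2,\\ \operatorname{Re}\Psi&\le L+C-(\Xi-|x|)_+/8+C(|x|-\Xi)_++C(|x|-\Xi)_+^2/L.\end{aligned}\tag{24}$$

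*Windowed transforms.* For a function or measure $\psi$, let
$$T\psi(\tau,\xi)=\int g(r-\tau)e^{-i\xi r}\psi(dr).$$
If a multiplier $\mathfrak m$ takes $\psi_1$ to $\psi_2$, then
$$T\psi_2(\tau,\xi)=\int\phi_\xi(\tau-r)e^{-i\xi r}\psi_1(dr),\qquad \phi_\xi(r)=\frac1{2\pi}\int\mathfrak m(\xi+\eta)e^{-\eta^2/2+i\eta r}d\eta.\tag{25}$$
Move the contour to $\operatorname{Im}\eta=a_1\operatorname{sgn}r$. By (24), apart from a branch-cut term, $|\phi_\xi(r)|\le CK(\xi)e^{-a_1|r|}$, where
$$K(\xi)=\begin{cases}e^{L-(\Xi-|\xi|)/8}&\text{(inverse, }|\xi|\le\Xi),\\ e^{-L+5(\Xi-|\xi|)_+-\chi(\xi)/2}&\text{(direct, }|\xi|\ge\Xi/2).\end{cases}\tag{26}$$
The inverse bound also holds at $\xi=\Xi+\zeta$ for each fixed $\zeta$.

The cut of $\Psi$ is $i[\beta^2\Delta,\infty)$. It meets the strip only if $L>\beta$ and $\beta=O(\sqrt L)$. On it, $\operatorname{Re}\Psi=-\beta+O(1)$. For an inverse multiplier, its contribution to $|\phi_\xi(r)|$ is therefore at most
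$$Ce^{-\xi^2/2}\,\frac{e^{-\beta^2\Delta|r|}}{1+|r|}.\tag{27}$$
This term occurs only for $r>0$ in the map $\varepsilon\mapsto u$, and only for $r<0$ in the map $p\mapsto\ell$. For a direct multiplier it has an extra factor $e^\beta$. When $|\xi|\ge\Xi/2$, every cut contributes $O(e^{-\xi^2/4})$ to (25), which is negligible.

## Appendix D: Shape of the Ripple

Here we prove Property 3, in the variables of Appendix C. Put $w(\tau)=\max(1,e^{-a\tau})$.

*1) Removing the transient.* By Property 2, there is a constant $z_*$ such that $|\varepsilon|\le1/2$ beyond $y_*=M+sz_*$ for large $n$. By (18), $|\varepsilon|\ge1/2$ somewhere within $O(s)$ of $\mu$. So (8) forces $a(t_n-\mu)\ge(1-o(1))L\Delta$, and $w\ge e^{L/2}$ at output times before $y_*$.

Replace $\ell$ by zero before $y_*$, and recompute $p$ from it on the whole line. Then
$$|\ell|\le Ce^{-L}w,\qquad |\ell-\varepsilon|\le Ce^{-2L}w^3.\tag{28}$$
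The optimality conditions survive in the form
$$p\ge-Ce^{-3L}w^8\ \text{ everywhere},\qquad |p|+|\partial_\tau p|\le Ce^{-3L}w^8\ \text{ on }\operatorname{supp}\nu.\tag{29}$$
Where $w\ge e^{L/2}$, this follows from $|p|+|\partial_\tau p|\le C(1+\Delta/s)\le C\sqrt L$. Elsewhere the input time $x$ is at least $(t_n-\mu)/4$, since $D\le\mu+O(s)$. Thus $x\ge cL\Delta$ and $x/s\to\infty$.

- If $L>\beta$, then $x>y_*$ for large $n$, and $p$ is unchanged near $x$.
- If $L\le\beta$, then $x/s\ge cL^{3/2}$, and (19) bounds the change in $p$ within $s$ of $x$ by $e^{-cL^3}$. The derivative bound follows from Taylor's formula and $s^2|\partial_x^2p|\le C$.

*2) Bounds on the input.* Let $J=\{\tau:w(\tau)\le e^{L/40}\}$. For $\tau\in J$ and $|\xi|\le\Xi$, the inverse estimate gives, uniformly,
$$|Tu(\tau,\xi)|\le Ce^{-(\Xi-|\xi|)/8}w(\tau)+o(1)e^{-\xi^2/2}.\tag{30}$$
To check the cut term, split (27) at $r=L/(2a)$. By (8), the near part tends to zero. In unscaled time, the far part is at most $C\int_0^\infty|\varepsilon(y-r)|e^{-\beta^2r}dr$, with $y\ge t_n-O(1)$. It tends to zero because either $\beta\to\infty$, or $v$ is fixed and $\varepsilon\to0$.

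At $\xi=0$, (30) gives $g*\nu\le Cw$ on $J$. Off $J$, this follows from the $O(L)$ mass bound. Hence $|Tu|\le Cw$ for all $\tau$ and $\xi$. Positivity of the Fejér kernel also gives
$$g(0)\,\Xi\,\nu(\{0\})\le\int_{-\Xi}^{\Xi}(1-|\xi|/\Xi)\,T\nu(0,\xi)\,d\xi\le C.$$
In unscaled variables this is (c).

*3) Bounds on $p$.* For $|\xi|\ge\Xi/2$, (26) and (28) give
$$|Tp(\tau,\xi)|\le Ce^{-2L+5(\Xi-|\xi|)_+-\chi(\xi)/2}\,w(\tau).\tag{31}$$
Parseval's identity and (29) give
$$\frac1{2\pi}\int Tp\,\overline{Tu}\,d\xi=-(g^2*p)(\tau)+O(e^{-3L}w^9).\tag{32}$$

Let $Z=g^2*|p|$. For $\tau\in J$, split the integral at $|\xi|=\Xi-R-8\log w(\tau)$, where $R$ is fixed. This point exceeds $\Xi/2$ for large $n$. Below it use $|Tp|\le g*|p|$ and (30). Above it use (31) and $|Tu|\le Cw$. Together with (29), this gives
$$Z\le\big(Ce^{-R/8}+o(1)\big)\,g*|p|+C_Re^{-2L}w^{42}.$$
Off $J$, we have $Z\le C\le Ce^{-2L}w^{80}$.

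Since $g$ is a constant multiple of $g^2*g^2$, we have $g*|p|\le Cw^{80}\sup(Z/w^{80})$. This supremum is finite. For large $R$ the first term can therefore be absorbed, and
$$|Tp|\le g*|p|\le Ce^{-2L}w^{80}.\tag{33}$$

*4) The limit.* Let $\kappa(\xi)=e^{-(\Xi-|\xi|)_+/8-\chi(\xi)/2}$. For $\zeta\ge-\Xi$ we have $\kappa(\Xi+\zeta)\le Ce^{-c\sqrt{|\zeta|}}$. For fixed $\tau$,
$$e^L|T\varepsilon|\le C\kappa(\xi),\qquad e^{2L}|Tp|\,|Tu|\le C\kappa(\xi)+o(1)e^{-\xi^2/2}.\tag{34}$$
For $|\xi|\ge\Xi$, the first bound is the direct estimate applied to $u$. For $|\xi|\le\Xi$, it follows from (28), (33) and the inverse estimate applied to $p$. The cut term there is only $O(Le^{-2L})$, because it involves later times, where $w$ is no larger. The second bound follows from (30), (31) and (33).

Pass to a subsequence on which $e^Le^{-i\Xi\tau}\varepsilon(\tau)$ converges locally in the weak-* sense to a function $U$, with $|U|\le Cw$. Then $e^LT\varepsilon(z,\Xi+\zeta)\to TU(z,\zeta)$ for every complex $z$. Fourier inversion of $T\varepsilon(0,\cdot)$, dominated by (34), proves (a).

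By (23), the kernels in (25) converge after normalization to $g(r-i)$ for $\varepsilon\mapsto u$ and to $g(r+i)$ for $\ell\mapsto p$. They are dominated by (26). Thus
$$\begin{aligned}e^{-i\vartheta}\,Tu(\tau,\Xi+\zeta)&\to e^{\zeta}\,TU(\tau-i,\zeta),\\ e^{2L-i\vartheta+\beta-b}\,Tp(\tau,\Xi+\zeta)&\to e^{-\zeta}\,TU(\tau+i,\zeta).\end{aligned}\tag{35}$$

*5) The odd integers.* Define the entire function $H(z)=\int g(r-z)^2|U(r)|^2dr$. By (34), (35) and Parseval's identity,
$$\frac{e^{2L+\beta-b}}{2\pi}\int_0^\infty Tp\,\overline{Tu}\,d\xi\to H(\tau+i).$$
The limit is unchanged if a factor $\xi/\Xi$ is inserted. Negative frequencies contribute the complex conjugate, so (29) and (32) give $\operatorname{Re}H(\tau+i)\le0$.

Next write $g_\tau=g(\cdot-\tau)$. By (29), (33) and integration by parts,
$$\frac1{2\pi}\int i\xi\,Tp\,\overline{Tu}\,d\xi=\int g_\tau(g_\tau p)'\,du=\int g_\tau'g_\tau p+O(e^{-3L})=O(e^{-2L}).$$
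Dividing by $\Xi e^{-2L}$ gives $\operatorname{Im}H(\tau+i)=0$.

So $H$ is nonnegative on $\mathbb R$ and nonpositive on $\mathbb R+i$. Reflection in these two lines shows that $H$ has period $2i$. Since $|H(z)|\le Cw(\operatorname{Re}z)^2$ in a period strip, its Fourier series is a finite sum of terms $e^{-\pi jz}$ with $j\ge0$.

Suppose $U\ne0$, and let $\operatorname{Re}z\to\pm\infty$ along each line. The first and last coefficients are positive, and their indices are odd. Convolution with $g^2$ is injective on functions of exponential growth, and it multiplies each $e^{-\pi j\tau}$ by a positive number. This proves (b).

*6) Counting zeros.* Let $v$ be fixed and $U\ne0$. On bounded $\tau$-intervals, step 1 leaves $p$ unchanged, so support points are zeros of $Q=gp$. By (31), (33) and (35),
$$S(z)=\int e^{(z-1)\zeta}\,TU(i,\zeta)\,d\zeta$$
is analytic for $0<\operatorname{Re}z<1/20$, and it is not identically zero. Choose $\alpha\in(0,1/20)$ so that $S$ has no zeros on the line $\operatorname{Re}z=\alpha$. Put $k=\lfloor\alpha\Xi\rfloor$.

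For $|\xi|\le\Xi$ we have $|\xi/\Xi|^k\le Ce^{-\alpha(\Xi-|\xi|)}$. For $|\xi|\ge\Xi$ we have $|\xi/\Xi|^{k+1}\le e^{\chi(\xi)/4}$. Fourier inversion and dominated convergence now give, for $l=0,1$ and uniformly in $\tau$,
$$\pi e^{2L+\beta-b}\,\Xi^{-k-l}Q^{(k+l)}(\tau)=\operatorname{Re}\left(i^{k+l}e^{i(\Xi\tau+\vartheta)}S(\alpha+i\tau)\right)+o(1).$$

On a bounded interval, the leading term for $l=0$ has $O(\Xi)$ zeros. Every zero of $Q^{(k)}$ lies within $o(1/\Xi)$ of one of them, and $Q^{(k+1)}$ has constant sign there. So $Q^{(k)}$ has $O(\Xi)$ zeros. By Rolle's theorem, $Q$ has at most $k+O(\Xi)=O(L)$. Since $D\le2\Delta$ for large $L$, this proves (d). ∎
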